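# Minimizing and Stationary Sequences of Two Merit Functions: Short Proofs and a Corrected Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of two theorems of Fukushima and Pang, on the Fischer–Burmeister merit function and on the D-gap function. Both concern possibly unbounded sequences along which the merit values and the Jacobians are bounded. Such a sequence is stationary if it is minimizing and the Jacobian is uniformly continuous near it. It is minimizing if it is stationary and satisfies a regularity condition. One estimate proves the first implication for both functions, and a passage to limiting matrices proves the second. For complementarity problems, regularity must be available along subsequences, as the original proof tacitly assumes. A one-dimensional example shows that the statement is false without this proviso.

**Keywords** Fischer–Burmeister function, D-gap function, minimizing sequences, stationary sequences, asymptotic regularity.

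**AMS Subject Classifications** 90C30, 90C33

## 1 Introduction

The function of Fischer [8] turns a nonlinear complementarity problem (NCP) into a smooth unconstrained minimization problem. The D-gap function of Peng [13] and of Yamashita, Taji and Fukushima [14] does the same for a variational inequality (VI). The iterates of a descent method may have no accumulation point, and one then wants to know how the convergence of the gradients to zero is related to the convergence of the values to their infimum. Auslender and Crouzeix [1] studied this question for convex functions. Fukushima and Pang [10, Theorems 2 and 3] studied it for the two merit functions above; the monograph [7] covers the surrounding theory, including sequential regularity.

The purpose of this note is to simplify the proofs of both theorems. To show that minimizing sequences are stationary, Fukushima and Pang invoke a theorem of Chou, Ng and Pang [5], which requires the gradient of the merit function to be uniformly continuous near the sequence. They verify this separately for each function, and for the NCP they need a case analysis of coefficient matrices that can be discontinuous. We bypass both that theorem and the verifications. Each merit function has the form $H(x,F(x))$, where $H\ge 0$ has a Lipschitz gradient, and a single use of the quadratic upper bound for $H$ gives the result. In the other direction we take limits before testing regularity. Stationarity then becomes a linear equation, and neither the sign analysis of [10, Proposition 1] nor the comparison estimate of [10, Proposition 2] is needed.

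Three of the four implications are proved exactly as stated in [10]. The fourth, from stationary to minimizing for the NCP, is false if read literally. Its original proof applies the regularity hypothesis to a subsequence, and regularity does not pass to subsequences. Our Theorem 1 contains the statement with regularity assumed for all subsequences. It also contains the literal statement whenever the residual vectors converge. All comparisons and numbered references to [10] concern the 1995 manuscript; we make no claim about the wording of later versions.

The ingredients are known. The Lipschitz continuity of the gradient of the squared Fischer–Burmeister function appears in Chen [3] and in Chen, Sun and Sun [4]. The D-gap relations that we use appear in [10, 14] and are collected by Li, Meng and Yang [11]. The quadratic upper bound is classical [12]. Pairing the stationarity equation with the vector supplied by regularity is the idea of [10] and of its pointwise predecessors, such as [6]. Our contribution is the shorter route through these facts and the correction. We assume only calculus and the basic properties of the projection onto a convex set.

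Section 2 puts the two merit functions in a common form and proves the estimate that they share. Sections 3 and 4 treat the NCP and the VI.

As for notation, $F:\Re^n\to\Re^n$ is always continuously differentiable, and $\nabla F(x)$ is the transpose of its Jacobian $F'(x)$. Vectors carry the Euclidean norm and matrices the induced norm. The symbol $\circ$ denotes the componentwise product, and sequences are indexed by $k\ge1$.

## 2 Definitions and Background

For a differentiable function $\theta:\Re^n\to\Re_+$, write $\theta_{\inf}$ for its infimum. A sequence $\{x^k\}$ is *minimizing* if $\theta(x^k)\to\theta_{\inf}$, and *stationary* if $\nabla\theta(x^k)\to0$.

By a *kernel* we mean a differentiable function $H:\Re^n\times\Re^n\to\Re_+$ of $w=(x,u)$ whose gradient is globally Lipschitz, with constant $L>0$ say. Its merit function and the gradient of that function are

$$\theta(x)=H(x,F(x)),\qquad \nabla\theta(x)=\nabla_xH(x,F(x))+\nabla F(x)\,\nabla_uH(x,F(x)).\tag{1}$$

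Integrating $\nabla H$ along a segment gives

$$H(w+d)\le H(w)+\nabla H(w)^Td+\tfrac L2\|d\|^2.\tag{2}$$

Since $H\ge0$, the choice $d=-\nabla H(w)/L$ yields

$$\|\nabla H(w)\|^2\le 2L\,H(w).\tag{3}$$

The NCP asks for $x\ge0$ with $F(x)\ge0$ and $x\circ F(x)=0$. Its residual $\Phi$ and merit function $\Psi$ are defined by

$$\varphi(a,b)=\sqrt{a^2+b^2}-a-b,\qquad \Phi_i(x)=\varphi(x_i,F_i(x)),\qquad \Psi(x)=\tfrac12\|\Phi(x)\|^2.$$

**Proposition 1** *The function $\Psi$ is the merit function of a kernel. Moreover,*

$$\nabla\Psi(x)=-[A(x)+\nabla F(x)B(x)]\,\Phi(x),\tag{4}$$

*where $A(x)$ and $B(x)$ are diagonal matrices with entries in $[0,2]$ and $A_{ii}(x)+B_{ii}(x)\ge2-\sqrt2$ for all $i$.*

**Proof** The function $\psi=\frac12\varphi^2$ is positively homogeneous of degree two and smooth off the origin. Hence it is continuously differentiable on $\Re^2$, with $\nabla\psi(0)=0$. Its Hessian is homogeneous of degree zero and is therefore bounded off the origin. This bound is a Lipschitz constant for $\nabla\psi$ on every segment that misses the origin and, by continuity, on every segment. So $\sum_i\psi(x_i,u_i)$ is a kernel, and its merit function is $\Psi$.

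Let $\rho_i=\sqrt{x_i^2+F_i(x)^2}$. The chain rule gives (4) with $A_{ii}=1-x_i/\rho_i$ and $B_{ii}=1-F_i(x)/\rho_i$. If $\rho_i=0$, then $\Phi_i(x)=0$ and we take $A_{ii}=B_{ii}=1$. The bounds follow from $|x_i|,|F_i(x)|\le\rho_i$ and $x_i+F_i(x)\le\sqrt2\rho_i$. □

Next let $X\subset\Re^n$ be nonempty, closed and convex. The VI asks for $x\in X$ with $F(x)^T(y-x)\ge0$ for all $y\in X$. We use three standard facts about the projection $\Pi$ onto $X$ [2]:

- $\Pi$ is nonexpansive;
- $(v-\Pi(v))^T(y-\Pi(v))\le0$ for all $v\in\Re^n$ and $y\in X$;
- the gradient of $\frac12\operatorname{dist}(v,X)^2$ is $v-\Pi(v)$.

For $c>0$, completing the square gives

$$h_c(x,u)\equiv\max_{y\in X}\Big(u^T(x-y)-\frac c2\|x-y\|^2\Big)=\frac{\|u\|^2}{2c}-\frac c2\operatorname{dist}(x-u/c,X)^2,$$

and the maximizer is $y_c=\Pi(x-u/c)$. Setting $u=F(x)$ gives the regularized gap function of [9]. For fixed $\beta>\alpha>0$, the D-gap function is

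$$g(x)=h_\alpha(x,F(x))-h_\beta(x,F(x)).$$

**Proposition 2** *The function $H=h_\alpha-h_\beta$ is a kernel. At every $(x,u)$, the vectors $p=\nabla_xH$ and $q=\nabla_uH$ satisfy*

$$q=y_\beta-y_\alpha,\qquad p^Tq\ge0,\qquad 2(\beta-\alpha)H\le\|p+\beta q\|^2.\tag{5}$$

**Proof** We have $H\ge0$ because $\beta>\alpha$. Put $r_c=x-y_c$. Differentiating the formula for $h_c$ gives $\nabla_xh_c=u-cr_c$ and $\nabla_uh_c=r_c$. Thus

$$p=\beta r_\beta-\alpha r_\alpha,\qquad q=r_\alpha-r_\beta=y_\beta-y_\alpha,$$

and both are Lipschitz in $(x,u)$. The projection inequality gives $(\alpha r_\alpha-u)^Tq\le0\le(\beta r_\beta-u)^Tq$, so $p^Tq\ge0$. Inserting $y=y_\alpha$ in the maximum that defines $h_\beta$ gives $H\le\frac12(\beta-\alpha)\|r_\alpha\|^2$. This is the last claim, because $p+\beta q=(\beta-\alpha)r_\alpha$. □

As in [10], $\nabla F$ is called *uniformly continuous near* $\{x^k\}$ if, for each $\varepsilon>0$, there is $t>0$ such that $\|\nabla F(x)-\nabla F(x^k)\|\le\varepsilon$ for all $k$ and all $x$ with $\|x-x^k\|\le t$. The next lemma gives one half of each theorem.

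**Lemma 1** *Let $\theta$ be the merit function of a kernel $H$, and let $\{x^k\}$ be minimizing for $\theta$. If $\{\nabla F(x^k)\}$ is bounded and $\nabla F$ is uniformly continuous near $\{x^k\}$, then $\{x^k\}$ is stationary.*

**Proof** Put $G(x)=(x,F(x))$. By (3) and the hypotheses, one constant $C$ bounds $\|\nabla H(G(x^k))\|$ and $\|G'(x^k)\|$ for all $k$. Given $\varepsilon\in(0,1)$, choose $t\in(0,\varepsilon]$ as in the definition above. For $\|e\|=t$, the increment

$$d=G(x^k+e)-G(x^k)=\int_0^1G'(x^k+se)\,e\,ds$$

satisfies $\|d-G'(x^k)e\|\le\varepsilon t$, and hence $\|d\|\le(C+1)t$. By (2),

$$\theta_{\inf}\le\theta(x^k+e)\le\theta(x^k)+\nabla\theta(x^k)^Te+C\varepsilon t+\tfrac L2(C+1)^2t^2.$$

Minimize the right side over $\|e\|=t$ and divide by $t$ to obtain

$$\|\nabla\theta(x^k)\|\le\frac{\theta(x^k)-\theta_{\inf}}{t}+\Big(C+\tfrac L2(C+1)^2\Big)\varepsilon.$$

Now let $k\to\infty$ and then $\varepsilon\to0$. □

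## 3 The NCP

We first restate the regularity condition of [10, Definition 1]. Call a function $\delta:\Re_+\to\Re_+$ *admissible* if $\liminf_k\delta(t_k)>0$ whenever $\{t_k\}$ converges to a positive number.

**Definition 1** *Let $\{\Psi(x^k)\}$ be bounded. A test sequence is a convergent sequence $z^k\to z^*$ in $\Re^n$ such that*

*(a) $z^*\circ\Phi^*\ne0$ for at least one accumulation point $\Phi^*$ of $\{\Phi(x^k)\}$;*

*(b) $\operatorname{sgn}z_i^k=\operatorname{sgn}\Phi_i(x^k)$ for all $i$ and $k$, where $\operatorname{sgn}0=0$.*

*The sequence $\{x^k\}$ is asymptotically regular if, given any $\lambda>\Psi_{\inf}$ and any test sequence, one can find a convergent sequence $y^k\to y^*$, a number $\gamma>0$ and an admissible $\delta$ with the following properties:*

*(A1) $y^k\circ z^k\ge0$ for all large $k$;*

*(A2) $y^*\circ\Phi^*\ne0$ for at least one accumulation point $\Phi^*$ of $\{\Phi(x^k)\}$;*

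*(A3) $(y^k)^T\nabla F(x^k)z^k\ge\delta((\Psi(x^k)-\lambda)_+)\,((y^k)^Tz^k)^\gamma$ for all large $k$.*

This property of the whole sequence does not by itself make a stationary sequence minimizing. Take $n=1$ and $F(x)=2-x$. Then $\Phi(0)=0$, so $\Psi_{\inf}=0$ and $\nabla\Psi(0)=0$. Also $\Phi(1)=\sqrt2-2\ne0$, while $\nabla\Psi(1)=0$ by (4), since $A(1)=B(1)$ and $\nabla F=-1$. The sequence $0,1,0,1,\dots$ is thus stationary and not minimizing, and its merit values and Jacobians are bounded. Yet it is asymptotically regular, because it has no test sequence: (b) forces $z^k=0$ infinitely often, so $z^*=0$ and (a) fails.

The proof of [10, Theorem 2(i)] passes to a subsequence on which $\Phi(x^k)$ converges, and applies regularity to that subsequence. The following condition suffices for this step.

**(R)** *Each accumulation point of $\{\Phi(x^k)\}$ is the limit of $\Phi$ along some asymptotically regular subsequence of $\{x^k\}$.*

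Condition (R) holds if every subsequence of $\{x^k\}$ is asymptotically regular. It also holds if $\{x^k\}$ itself is asymptotically regular and $\{\Phi(x^k)\}$ converges. When $\Psi_{\inf}=0$, it is even necessary for the conclusion of part (i) below, since a minimizing sequence then has $\Phi(x^k)\to0$ and admits no test sequence.

**Theorem 1** *Let $\{x^k\}\subset\Re^n$ be a sequence for which $\{\Psi(x^k)\}$ and $\{\nabla F(x^k)\}$ are bounded.*

*(i) If $\{x^k\}$ satisfies (R) and $\nabla\Psi(x^k)\to0$, then $\Psi(x^k)\to\Psi_{\inf}$.*

*(ii) If $\nabla F$ is uniformly continuous near $\{x^k\}$ and $\Psi(x^k)\to\Psi_{\inf}$, then $\nabla\Psi(x^k)\to0$.*

**Proof** Suppose that (i) fails. Then the bounded sequence $\{\Phi(x^k)\}$ has an accumulation point $\Phi^*$ with $\frac12\|\Phi^*\|^2>\lambda>\Psi_{\inf}$ for some $\lambda$. In particular $\Phi^*\ne0$. By (R), we may assume that $\{x^k\}$ is asymptotically regular and $\Phi(x^k)\to\Phi^*$. Along some infinite index set $K$, the bounded triples $(A(x^k),B(x^k),\nabla F(x^k))$ converge to a limit $(A,B,M)$. The matrices $A$ and $B$ are diagonal and nonnegative, $A+B$ has positive diagonal, and (4) gives

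$$A\Phi^*+Mz^*=0,\qquad\text{where } z^*\equiv B\Phi^*.\tag{6}$$

Here $z^*\ne0$, since otherwise (6) would give $(A+B)\Phi^*=0$. As $z_i^*=B_{ii}\Phi_i^*$, it follows that $z^*\circ\Phi^*\ne0$. Therefore

$$z^k\equiv(B+k^{-1}I)\,\Phi(x^k),\qquad k=1,2,\dots,$$

is a test sequence with limit $z^*$.

Take $y^k\to y^*$, $\gamma$ and $\delta$ from Definition 1. By (A1), (b) and (A2), the vector $y^*\circ\Phi^*$ is nonnegative and nonzero. Hence the numbers

$$\sigma=(y^*)^TA\Phi^*,\qquad\tau=(y^*)^TB\Phi^*=(y^*)^Tz^*$$

are nonnegative and not both zero. By admissibility, $\delta((\Psi(x^k)-\lambda)_+)\ge\delta_0$ for some $\delta_0>0$ and all large $k$. Letting $k\to\infty$ in (A3) along $K$ and using (6), we obtain

$$0=(y^*)^T(A\Phi^*+Mz^*)\ge\sigma+\delta_0\tau^\gamma>0.$$

This contradiction proves (i). Part (ii) follows from Proposition 1 and Lemma 1. □

Fukushima and Pang raise the question of whether the bound on $\{\nabla F(x^k)\}$ is needed. In part (ii) it is. Let $F(x)=(x_1(x_2-1),0)$, whose Jacobian is Lipschitz, and let $x^k=(k^2,1+k^{-3})$. Then $\Phi(x^k)=(-k^{-1}+O(k^{-4}),\,0)$, so the sequence is minimizing. However, (4) gives $\partial\Psi(x^k)/\partial x_2=k(1+o(1))$.

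## 4 The VI

For the D-gap function the regularity hypothesis passes to subsequences, so no correction is required. The following is [10, Theorem 3].

**Theorem 2** *Let $X\subset\Re^n$ be nonempty, closed and convex, let $\beta>\alpha>0$, and let $\{x^k\}\subset\Re^n$ be a sequence for which $\{\nabla F(x^k)\}$ is bounded. Put*

$$q^k=\Pi(x^k-F(x^k)/\beta)-\Pi(x^k-F(x^k)/\alpha).$$

*(i) Assume that each $\lambda>g_{\inf}$ admits a number $\gamma>0$ and an admissible $\delta$ with*

$$(q^k)^T\nabla F(x^k)q^k\ge\delta((g(x^k)-\lambda)_+)\,\|q^k\|^\gamma\quad\text{for all }k.\tag{7}$$

*If $\{g(x^k)\}$ is bounded and $\nabla g(x^k)\to0$, then $g(x^k)\to g_{\inf}$.*

*(ii) If $\nabla F$ is uniformly continuous near $\{x^k\}$ and $g(x^k)\to g_{\inf}$, then $\nabla g(x^k)\to0$.*

**Proof** Suppose that (i) fails. Passing to a subsequence, we have $g(x^k)\to g^*>\lambda>g_{\inf}$ for some $g^*$ and $\lambda$. Take $\gamma$ and $\delta$ as in (7), so that $\delta((g(x^k)-\lambda)_+)\ge\delta_0$ for some $\delta_0>0$ and all large $k$.

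Let $H$ be the kernel of Proposition 2, and write $\nabla H(x^k,F(x^k))=(p^k,q^k)$. These vectors are bounded by (3), so we may assume that $(p^k,q^k,\nabla F(x^k))\to(p,q,M)$. Then $p+Mq=0$ by (1), and (5) and (7) give

$$0=q^Tp+q^TMq\ge\delta_0\|q\|^\gamma.$$

Thus $q=0$ and $p=-Mq=0$. The last inequality in (5) now gives $g^*=0$, contradicting $g^*>g_{\inf}\ge0$. This proves (i). Part (ii) follows from Proposition 2 and Lemma 1. □

## References

[1] A. Auslender and J.-P. Crouzeix, *Well behaved asymptotical convex functions*, in Analyse non linéaire, Gauthier-Villars, Paris, 1989, pp. 101–122.

[2] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[3] J.-S. Chen, *The semismooth-related properties of a merit function and a descent method for the nonlinear complementarity problem*, Journal of Global Optimization 36 (2006), pp. 565–580.

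[4] J.-S. Chen, D. Sun and J. Sun, *The $SC^1$ property of the squared norm of the SOC Fischer–Burmeister function*, Operations Research Letters 36 (2008), pp. 385–392.

[5] C.C. Chou, K.F. Ng and J.-S. Pang, *Minimizing and stationary sequences of constrained optimization problems*, SIAM Journal on Control and Optimization 36 (1998), pp. 1908–1936.

[6] T. De Luca, F. Facchinei and C. Kanzow, *A semismooth equation approach to the solution of nonlinear complementarity problems*, Mathematical Programming 75 (1996), pp. 407–439.

[7] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Vols. I and II, Springer, New York, 2003.

[8] A. Fischer, *A special Newton-type optimization method*, Optimization 24 (1992), pp. 269–284.

[9] M. Fukushima, *Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems*, Mathematical Programming 53 (1992), pp. 99–110.

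[10] M. Fukushima and J.-S. Pang, *Minimizing and stationary sequences of merit functions for complementarity problems and variational inequalities*, manuscript, September 19, 1995.

[11] M.H. Li, K.W. Meng and X.Q. Yang, *Kurdyka–Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems*, arXiv:2212.02759, 2022.

[12] J.M. Ortega and W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[13] J.-M. Peng, *Equivalence of variational inequality problems to unconstrained minimization*, Mathematical Programming 78 (1997), pp. 347–355.

[14] N. Yamashita, K. Taji and M. Fukushima, *Unconstrained optimization reformulations of variational inequality problems*, Journal of Optimization Theory and Applications 92 (1997), pp. 439–456.
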